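# The Minimax Regret of Multi-Feedback Bandits with Probabilistic Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-feedback bandit with probabilistic contexts, an agent sees a distribution over $N$ candidate contexts, pulls one of $K$ arms, and earns a known, time-varying utility of $J$ feedback signals. Yang, Yang and Ren [2020] introduced this model and stated a regret bound of order $JKN\sqrt{T}\log T$, times Lipschitz and kernel factors. Assuming only that the utility has a bounded second moment, we achieve regret $O(\sqrt{KNT\log K\log T})$ against an oblivious adversary, with no dependence on $J$ or the kernels. The precise form of this bound is optimal up to a universal constant once $T\ge KN^2\log K$. A second algorithm uses the kernels to remove all dependence on $N$, even against an adaptive adversary. For kernels of rank at most $d$, under mild conditions on the rank and norm budgets, the better of the two attains the minimax rate $\tilde\Theta(\min\{T,\sqrt{KT\min\{N,KJd\}}\})$. In particular, hidden contexts combined with a nonlinear utility can force regret that is linear in the number of arms.

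## 1 Introduction

Contextual bandits model repeated decisions made with side information. In many systems that information comes from a classifier, so the agent holds a probability vector and never learns the true context. The outcome of a decision may also have several components, such as latency and energy, which different users value differently.

Yang, Yang and Ren [2020] combined these features in one model. For a kernelized UCB algorithm, their Theorem 4.1 states that with probability $1-\delta$ the regret is

$$O\Big(L_U\,JKN\sqrt{\gamma_m T\log T\,\log(TJK/\delta)}\Big).\tag{1}$$

Here $L_U$ is a Lipschitz constant of the utilities and $\gamma_m$ is the largest rank of their kernel matrices. They assume nonnegative features and utilities that commute with expectation over the noise. We know of no later improvement for this model, and of no matching lower bound.

This paper identifies the optimal regret. A nonlinear utility depends on the whole law of the feedback, and that law is linear in the context probabilities. Our first algorithm therefore evaluates the current utility on old feedback and regresses the results on the old probability vectors. Its regret is $\tilde O(\sqrt{KNT})$. Our second algorithm predicts the feedback law from a Gaussian process prior, and its regret is $\tilde O(K\sqrt{JdT})$ for any bundle size. Two lower bounds show that each algorithm is optimal in its own regime, with a transition at $N\approx KJd$.

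A change of algorithm is necessary. Section 5 gives an instance that meets the hypotheses of (1) and on which the original algorithm has linear regret.

## 2 Problem Formulation

Let $\mathcal A$ be a set of $K\ge2$ arms and $\mathcal X$ a bundle of $N$ contexts. In round $t$ the agent receives a probability vector $P_t\in\mathbb R^N$ and a measurable utility $U_t:\mathbb R^J\to\mathbb R$, and selects an arm $a_t$. A context $X_t\sim P_t$ is drawn and stays hidden. The agent observes

$$\mathbf f_t=\mathbf g_{a_t}(X_t)+\boldsymbol\epsilon_t,\qquad \boldsymbol\epsilon_t\sim\mathcal N(0,\sigma^2I_J).$$

Each coordinate $g_a^j$ has norm at most $B$ in the reproducing kernel Hilbert space of a known kernel $k^j$ with $k^j(x,x)\le1$.

Write $\nu_{a,x}$ for the feedback law of arm $a$ in context $x$, and put $\nu_{a,P}=\sum_xP(x)\nu_{a,x}$. We use the same symbols for densities. As in [Yang *et al.*, 2020], the expected reward and the regret are

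$$\mu_t(a)=\int U_t\,d\nu_{a,P_t},\qquad reg_t=\max_a\mu_t(a)-\mu_t(a_t),\qquad R_T=\sum_{t=1}^Treg_t.$$

Our only assumption on the utilities is

$$\int U_t^2\,d\nu_{a,x}\le1\qquad\text{for all }t,a,x.\tag{2}$$

It implies $reg_t\le2$. It holds for every utility with values in $[0,1]$. After centering and rescaling, it also holds for Lipschitz utilities and for the product $\prod_jf^j$.

The adversary is *oblivious* if $(P_t,U_t)_{t\le T}$ is fixed in advance. It is *adaptive* if $(P_t,U_t)$ may depend on $\mathbf g$ and on the observed history $(P_s,U_s,a_s,\mathbf f_s)_{s<t}$.

We call an instance *regular* if it satisfies the hypotheses behind (1):

- the kernels have nonnegative feature maps;
- each $U_t$ is 1-Lipschitz with values in $[0,1]$;
- $\mathbb E\,U_t(\mathbf g_a(x)+\boldsymbol\epsilon)=U_t(\mathbf g_a(x))$ for all $t,a,x$.

Our upper bounds do not need regularity, while our lower bounds use only regular instances.

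Throughout, $c,C>0$ are universal constants, $[n]=\{1,\dots,n\}$, and $[y]_\tau$ denotes $y$ clipped to $[-\tau,\tau]$. We will use

$$|y-[y]_\tau|\le y^2/(4\tau).\tag{3}$$

## 3 Algorithms

We first describe two ways to predict rewards and then give an arm selection rule for each.

### 3.1 Reward Prediction

**Relabeled regression.** Let $\mathcal T$ be a set of earlier rounds in which arm $a$ was played, and let $\beta>0$ be a confidence parameter. Define

$$V=\frac\beta NI+\sum_{s\in\mathcal T}P_sP_s^\top,\qquad c_s=P_s^\top V^{-1}P_t,\qquad w=\sqrt{\beta\,P_t^\top V^{-1}P_t}.\tag{4}$$

We call $w$ the width and estimate $\mu_t(a)$ by

$$\hat\mu=\sum_{s\in\mathcal T}\big[c_s\,U_t(\mathbf f_s)\big]_{w/\beta}.\tag{5}$$

Every stored feedback vector is scored with the *current* utility $U_t$.

**Posterior prediction.** Fix $\lambda>0$. Let $\Pi$ be the prior under which the functions $h_a^j$ are independent centered Gaussian processes with covariances $\sigma^2k^j/\lambda$. Let $\nu^h_{a,P}$ be the feedback law when $\mathbf h$ replaces $\mathbf g$. The posterior and the predictive law are

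$$\Pi_t(dh)\propto\Pi(dh)\prod_{s<t}\nu^h_{a_s,P_s}(\mathbf f_s),\qquad\hat\nu_{t,a}=\int\nu^h_{a,P_t}\,\Pi_t(dh).$$

The reward estimate is

$$\tilde\mu_t(a)=\int[U_t]_\tau\,d\hat\nu_{t,a}.\tag{6}$$

Here $\tau=\infty$ if $\int U_t^2\,d\hat\nu_{t,a}\le4$. Otherwise $\tau$ is the smallest level with $\int[U_t]_\tau^2\,d\hat\nu_{t,a}=4$.

The complexity of the kernels is measured by the information gain [Srinivas *et al.*, 2010]:

$$\gamma^j(n)=\max_{x_1,\dots,x_n\in\mathcal X}\tfrac12\log\det\Big(I+\lambda^{-1}\big(k^j(x_s,x_{s'})\big)_{s,s'}\Big),\qquad\Gamma=\sum_{j=1}^J\Big(\gamma^j(\lceil T/K\rceil)+\frac{\lambda B^2}{\sigma^2}\Big).$$

### 3.2 Multi-Feedback Elimination and Gap Weighting

Algorithm 1 places estimator (5) in the layered scheme of Auer [2002], with confidence levels that vary across layers as in [Li *et al.*, 2019]. Its parameters are

$$b=\log\frac{2K}\delta,\quad\Lambda=\log\Big(2+\frac T{Kb}\Big),\quad L=\max\Big\{0,\Big\lfloor\log_4\frac T{KNb\Lambda}\Big\rfloor\Big\},\quad b_\ell=b+(L-\ell)\log4.$$

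**Algorithm 1: Relabeled Elimination.** Start with empty sets $\mathcal T_{a,\ell}$ for $a\in\mathcal A$ and $\ell\in[L]$. In round $t$:

1. Receive $(P_t,U_t)$ and set $\mathcal A_1=\mathcal A$.
2. For $\ell=1,\dots,L$:
   - For each $a\in\mathcal A_\ell$, compute $w_{a,\ell}$ and $\hat\mu_{a,\ell}$ from (4)–(5) with $\mathcal T=\mathcal T_{a,\ell}$ and $\beta=b_\ell$.
   - If some $a\in\mathcal A_\ell$ has $w_{a,\ell}>2^{-\ell}$, play the first such arm, add $t$ to $\mathcal T_{a,\ell}$, and end the round.
   - Otherwise set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\hat\mu_{a,\ell}\ge\max_{a'\in\mathcal A_\ell}\hat\mu_{a',\ell}-8\cdot2^{-\ell}\}$.
3. If no arm has been played, play the first arm of $\mathcal A_{L+1}$.

Let $\ell_t\in[L+1]$ be the level at which round $t$ ends. The algorithm runs in polynomial time and evaluates the utility at most $T$ times per round.

Algorithm 2 combines estimator (6) with inverse gap weighting [Abe and Long, 1999; Foster and Rakhlin, 2020].

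**Algorithm 2: Posterior Gap Weighting.** Set $\kappa=\sqrt{KT/(K\Gamma+\log(3/\delta))}$. In round $t$:

1. Receive $(P_t,U_t)$ and compute the gaps $\Delta_a=\max_{a'}\tilde\mu_t(a')-\tilde\mu_t(a)$.
2. Find $z\in[1,K]$ such that $p_t(a)=1/(z+\kappa\Delta_a)$ sums to one.
3. Play $a_t\sim p_t$ and update the posterior.

We do not claim that this posterior can be computed efficiently.

## 4 Regret Analysis

We state the upper and lower bounds first and then prove them.

### 4.1 Cumulative Regret Bounds

**Theorem 4.1 (Upper Bounds).** *Assume (2) and let $\delta\in(0,1)$.*

*(i) Against an oblivious adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R_T\le C\sqrt{KNT\,\log\frac{2K}\delta\,\log\Big(2+\frac T{K\log(2K/\delta)}\Big)}.$$

*This holds for arbitrary laws $\nu_{a,x}$, with no Gaussian or kernel assumption.*

*(ii) Against an adaptive adversary, with probability at least $1-\delta$, Algorithm 2 satisfies*

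$$R_T\le C\sqrt{KT\big(K\Gamma+\log(3/\delta)\big)}.$$

*In each case the right-hand side also bounds $\mathbb ER_T$.*

**Theorem 4.2 (Lower Bounds).** *Let $\sigma=1$, $K\ge2$ and $T\ge1$.*

*(i) For every $N\ge2$ there are $J=O(K\log(2T))$ kernels such that, with $B=\sqrt N$, every agent has a regular oblivious instance on which*

$$\mathbb ER_T\ge c\min\Big\{T,\sqrt{KNT\log K\,\log\Big(2+\frac T{KN\log K}\Big)}\Big\}.$$

*(ii) For every $N\ge4$, $J\ge1$ and integer $d\ge\log_2(4K)$ there are $J$ kernels of rank at most $d$ such that, with $B=3d$, every agent has a regular oblivious instance on which*

$$\mathbb ER_T\ge c\min\Big\{T,\frac{\sqrt{KT\min\{N,KJd\}}}{(\log K)^{3/4}}\Big\}.$$

Let $R^*(K,N,J,d,B,T)$ be the minimax expected regret over oblivious instances that satisfy (2), have $\sigma=1$, and have known kernels of rank at most $d$. Let $R^*(K,N,T)$ be its supremum over $J,d,B$.

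**Corollary 4.3 (Minimax Regret).** *If $N\ge2$ and $T\ge KN^2\log K$, then*

$$R^*(K,N,T)=\Theta\Big(\sqrt{KNT\,\log K\,\log\frac T{K\log K}}\Big)$$

*with universal constants. If $N\ge4$, $d\ge\log_2(4K)$ and $B\ge3d$, then for all $J$ and $T$,*

$$\frac c{(\log K)^{3/4}}\le\frac{R^*(K,N,J,d,B,T)}{\min\big\{T,\sqrt{KT\min\{N,KJd\}}\big\}}\le C\sqrt{\log K\,\log(BT)}.$$

*Proof.* Take $\delta=1/2$ in Theorem 4.1. For the first claim, $y=T/(K\log K)\ge N^2$ gives $y/N\ge\sqrt y\ge2$, so parts (i) of the two theorems match.

For the second claim, take $\lambda=B^{-2}$. A Gram matrix of rank at most $d$ and trace at most $T$ gives $\Gamma\le J+\frac{Jd}2\log(1+TB^2)$. The upper bound is the best of Theorem 4.1(i), Theorem 4.1(ii) and $R_T\le2T$. The lower bound is Theorem 4.2(ii). □

**Remark 4.1.** Compared with (1), Theorem 4.1(i) removes the factor $L_UJ\sqrt{KN\gamma_m}$ and replaces $\log(TJK/\delta)$ by $\log(K/\delta)$. Kernel ranks never exceed $N$, so part (ii) gives $\tilde O(K\sqrt{JNT})$ and improves on (1) for adaptive adversaries too.

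**Remark 4.2.** Part (ii) remains useful for arbitrarily large bundles. For the radial basis function kernel on a bounded subset of $\mathbb R^M$, one has $\gamma^j(n)=O(\log^{M+1}n)$ [Srinivas *et al.*, 2010]. For fixed $B/\sigma$, the expected regret is then $O(K\sqrt{JT\log^{M+1}T})$ whatever $N$ is.

**Remark 4.3.** With one feedback and a linear utility, mean embeddings reduce the problem to a $K$-armed linear bandit of dimension $Kd$, whose usual rate is $\tilde O(\sqrt{KdT})$ [Chu *et al.*, 2011]. Theorem 4.2(ii) shows that on a large bundle a single fixed nonlinear utility raises the rate to $\tilde\Theta(K\sqrt{dT})$ for $T\ge K^2d$.

### 4.2 Proof of the Upper Bounds

We begin with Algorithm 1. The first lemma shows that the relabeled estimate concentrates although the data are collected adaptively.

**Lemma 4.4 (Concentration of Relabeled Regression).** *Fix $t,a,\ell$. Define $\hat\mu_{a,\ell}$ and $w_{a,\ell}$ from the set $\mathcal T_{a,\ell}$ at the start of round $t$, whether or not the algorithm computes them. Then*

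$$\Pr\big(|\hat\mu_{a,\ell}-\mu_t(a)|>4w_{a,\ell}\big)\le2e^{-b_\ell}.$$

*Proof.* Draw in advance independent vectors $F_{s,a',\ell'}\sim\nu_{a',P_s}$, and return $F_{s,a_s,\ell_s}$ as the feedback in round $s$. This does not change the law of the interaction.

Whether a round is stored at a level at most $\ell$, and for which arm, depends only on widths at levels at most $\ell$ and on estimates at levels below $\ell$. Widths depend only on the stored sets and the fixed vectors $P_s$. By induction on time, all sets $\mathcal T_{a',\ell'}$ with $\ell'\le\ell$ are therefore functions of the pre-drawn vectors at levels below $\ell$. Condition on those vectors. Then $\mathcal T_{a,\ell}$ is fixed, and its feedback vectors are independent with laws $\nu_{a,P_s}$.

Use the notation of (4) with $\beta=b_\ell$. Let $\theta_x=\int U_t\,d\nu_{a,x}$. Then $\|\theta\|_2\le\sqrt N$, $\mu_t(a)=P_t^\top\theta$ and $\mathbb EU_t(\mathbf f_s)=P_s^\top\theta$. Since $V\succeq(\beta/N)I$, Cauchy–Schwarz gives

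$$\Big|\sum_sc_s\mathbb EU_t(\mathbf f_s)-\mu_t(a)\Big|=\frac\beta N|P_t^\top V^{-1}\theta|\le\frac\beta N\cdot\frac w{\sqrt\beta}\cdot\frac N{\sqrt\beta}=w.$$

By (2), we also have $\sum_s\mathbb E(c_sU_t(\mathbf f_s))^2\le\sum_sc_s^2\le w^2/\beta$. So by (3), clipping at $w/\beta$ moves the mean of the sum by at most $w/4$.

After centering, the clipped terms are bounded by $2w/\beta$ and have total variance at most $w^2/\beta$. By Bernstein's inequality, their sum is at most $(\sqrt2+\frac43)w$ in absolute value with probability at least $1-2e^{-\beta}$. Finally, $1+\frac14+\sqrt2+\frac43<4$. □

Next we relate the regret to the level at which each round ends.

**Lemma 4.5 (Regret Bound by Stopping Level).** *We have $R_T\le32\sum_t2^{-\ell_t}+32\xi$, where $\xi\ge0$ and $\mathbb E\xi\le2\delta T2^{-L}$.*

*Proof.* Let $E_{t,\ell}$ be the event that the deviation in Lemma 4.4 occurs for some arm. Then $\Pr(E_{t,\ell})\le2Ke^{-b_\ell}=\delta4^{\ell-L}$.

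In round $t$, let $\ell$ be the first level at which $E_{t,\ell}$ occurs or the round ends. At each level $\ell'<\ell$, all active estimates have error at most $4\cdot2^{-\ell'}$. Hence the optimal arm belongs to $\mathcal A_\ell$, and every arm of $\mathcal A_\ell$ has gap at most $16\cdot2^{-(\ell-1)}$. For $\ell=1$ this holds because gaps are at most 2. Since $a_t\in\mathcal A_\ell$, we obtain $reg_t\le32\cdot2^{-\ell}$.

The claim follows with $\xi=\sum_t\sum_{\ell\le L}2^{-\ell}\mathbf 1[E_{t,\ell}]$, whose mean is at most $\delta T\sum_{\ell\le L}2^{-\ell}4^{\ell-L}\le2\delta T2^{-L}$. □

It remains to show that few rounds end at coarse levels.

**Lemma 4.6 (Number of Stored Rounds).** *At all times, $|\mathcal T_{a,\ell}|\le6b_\ell N4^\ell\log(2N4^\ell)$.*

*Proof.* Let $n=|\mathcal T_{a,\ell}|$. Each insertion multiplies $\det V$ by

$$1+P_t^\top V^{-1}P_t>1+4^{-\ell}/b_\ell\ge\exp\big(4^{-\ell}/(2b_\ell)\big).$$

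Since $\|P_s\|_2\le1$, the AM–GM inequality bounds the total growth of $\det V$ by $(1+n/b_\ell)^N$. So $y=n/b_\ell$ satisfies $y\le M\log(1+y)$ with $M=2N4^\ell$. From $\log(1+y)\le\sqrt y$ we get $y\le M^2$, and then $y\le M\log(1+M^2)\le3M\log M$. □

*Proof of Theorem 4.1(i).* Put $D=\sqrt{KNTb\Lambda}$. If $L=0$, then $T<4KNb\Lambda$ and $R_T\le2T\le4D$. Otherwise the choice of $L$, together with $b\ge\log4$ and $\Lambda\ge\log2$, gives

$$KNb\Lambda2^L\le D,\qquad T2^{-L}\le2D,\qquad\log(2N4^L)\le\log\frac{3T}{Kb}\le3\Lambda,\qquad\sum_{\ell\le L}2^\ell b_\ell\le4b2^L.$$

Every round with $\ell_t\le L$ is stored, so Lemma 4.6 yields

$$\sum_t2^{-\ell_t}\le18KN\Lambda\sum_{\ell\le L}2^\ell b_\ell+T2^{-L}\le74D.$$

Also $\mathbb E\xi\le4\delta D$, so $\xi\le4D$ with probability at least $1-\delta$ by Markov's inequality. Lemma 4.5 now gives both the high-probability bound and the bound in expectation. □

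We turn to Algorithm 2. Write $H^2(\nu,\nu')=\int(\sqrt\nu-\sqrt{\nu'})^2$ for the squared Hellinger distance.

**Lemma 4.7 (Reward Error by Hellinger Distance).** *For all $t$ and $a$, $|\tilde\mu_t(a)-\mu_t(a)|\le4H(\nu_{a,P_t},\hat\nu_{t,a})$.*

*Proof.* Abbreviate the two laws by $\nu,\hat\nu$ and their distance by $H$. The function $Q=[U_t]_\tau$ satisfies $\|Q\sqrt\nu\|_2\le1$ and $\|Q\sqrt{\hat\nu}\|_2\le2$. By Cauchy–Schwarz,

$$\Big|\int Q\,(\hat\nu-\nu)\Big|\le H\,\big\|Q(\sqrt{\hat\nu}+\sqrt\nu)\big\|_2\le3H.$$

This settles the case $\tau=\infty$. If $\tau<\infty$, then $1\le\|Q\sqrt{\hat\nu}\|_2-\|Q\sqrt\nu\|_2\le\tau H$. By (2) and (3), $\int|U_t-Q|\,d\nu\le1/(4\tau)\le H/4$. □

The next lemma bounds the total prediction error by the information gain of the realized contexts, even though the agent never sees them.

**Lemma 4.8 (Sum of Prediction Errors).** *Let $D_t=\sum_ap_t(a)H^2(\nu_{a,P_t},\hat\nu_{t,a})$. Then $\mathbb E\sum_tD_t\le2K\Gamma$. Moreover, with probability at least $1-2\delta/3$,*

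$$\sum_tD_t\le2K\Gamma+3\log(3/\delta).$$

*Proof.* Let $\varphi$ be the noise density. Consider the likelihood ratios without and with the hidden contexts:

$$Z=\prod_t\frac{\hat\nu_{t,a_t}(\mathbf f_t)}{\nu_{a_t,P_t}(\mathbf f_t)}=\int\prod_t\frac{\nu^h_{a_t,P_t}(\mathbf f_t)}{\nu_{a_t,P_t}(\mathbf f_t)}\,\Pi(dh),\qquad Z'=\int\prod_t\frac{\varphi(\mathbf f_t-\mathbf h_{a_t}(X_t))}{\varphi(\mathbf f_t-\mathbf g_{a_t}(X_t))}\,\Pi(dh).$$

Given the observed past and $(P_t,U_t)$, the square root of the $t$-th factor of $Z$ has mean $1-D_t/2\le e^{-D_t/2}$. Therefore

$$\mathbb E\big[\sqrt Z\,e^{\sum_tD_t/2}\big]\le1.\tag{7}$$

Neither the agent nor the adversary sees the contexts. So, given the entire observed history, the $X_t$ are independent, and $X_t=x$ has probability $P_t(x)\varphi(\mathbf f_t-\mathbf g_{a_t}(x))/\nu_{a_t,P_t}(\mathbf f_t)$. It follows that the conditional mean of $Z'$ is $Z$, and hence

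$$\mathbb E[Z'/Z]=1.\tag{8}$$

We bound $Z'$ on every sample path, using the calculation of Kakade *et al.* [2005]. It factors over pairs $(a,j)$. Over the $n_a$ rounds in which $a$ is played, let $y$ list the $j$-th feedbacks, let $v$ list the values $g_a^j(X_t)$, and let $G$ be the Gram matrix of the $X_t$ under $k^j$. The corresponding factor is the ratio of the densities of $\mathcal N(0,\sigma^2(I+G/\lambda))$ and $\mathcal N(v,\sigma^2I)$ at $y$. Its negative logarithm is

$$\tfrac12\log\det(I+G/\lambda)+\frac{y^\top(I+G/\lambda)^{-1}y-\|y-v\|^2}{2\sigma^2}.$$

The quadratic form $y^\top(I+G/\lambda)^{-1}y$ is the optimal value of kernel ridge regression with penalty $\lambda$, so it is at most $\|y-v\|^2+\lambda B^2$. The display is thus at most $\gamma^j(n_a)+\lambda B^2/(2\sigma^2)$.

The function $\gamma^j$ is nondecreasing, and it is subadditive by Fischer's determinant inequality. With $n=\lceil T/K\rceil$, this gives $\sum_a\gamma^j(n_a)\le\sum_a\lceil n_a/n\rceil\gamma^j(n)\le2K\gamma^j(n)$. Hence

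$$\log(1/Z')\le2K\Gamma.\tag{9}$$

Finally, write

$$\sum_tD_t=2\log\big(\sqrt Z\,e^{\sum_tD_t/2}\big)+\log(Z'/Z)+\log(1/Z').$$

By (7)–(9), Jensen's inequality gives the first claim. Two applications of Markov's inequality give the second. □

The last ingredient is a variant of the inverse gap weighting inequality of Foster and Rakhlin [2020].

**Lemma 4.9 (Regret Bound by Prediction Error).** *In every round, $\max_a\mu_t(a)-\sum_ap_t(a)\mu_t(a)\le(K+1)/\kappa+8\kappa D_t$.*

*Proof.* Drop the index $t$, let $a^*$ be optimal, and put $e_a=\tilde\mu(a)-\mu(a)$. The left-hand side equals

$$\sum_ap(a)\Delta_a-\Delta_{a^*}-e_{a^*}+\sum_ap(a)e_a.$$

Since $\kappa\Delta_a=1/p(a)-z$, the first two terms sum to $K/\kappa-1/(\kappa p(a^*))$. By AM–GM,

$$|e_{a^*}|\le\frac1{\kappa p(a^*)}+\frac\kappa4p(a^*)e_{a^*}^2,\qquad|e_a|\le\frac1\kappa+\frac\kappa4e_a^2.$$

The total is at most $(K+1)/\kappa+\frac\kappa2\sum_ap(a)e_a^2$. Apply Lemma 4.7. □

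*Proof of Theorem 4.1(ii).* By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$, $R_T$ exceeds the sum of the left-hand sides in Lemma 4.9 by at most $\sqrt{2T\log(3/\delta)}$. Together with Lemma 4.8, this shows that with probability at least $1-\delta$,

$$R_T\le\frac{(K+1)T}\kappa+8\kappa\big(2K\Gamma+3\log(3/\delta)\big)+\sqrt{2T\log(3/\delta)}.$$

Substituting $\kappa$ gives the claim. The bound in expectation follows from Lemma 4.9 and the first part of Lemma 4.8. □

### 4.3 Proof of the Lower Bounds

Both proofs draw an oblivious instance at random, so some fixed instance is at least as hard as the average. We include the agent's random seed in the history. The proofs share two tools.

**Regular utilities.** Let $\rho=(1-e^{-1/2})/(1-e^{-9/2})<0.4$ and $\alpha=(1-\rho)/3>1/5$. For $\eta\in(0,\frac12]\cup\{\frac\pi2\}$ define

$$u_\eta(y)=\frac12+\frac13\Big(\sin y-\rho\,\frac{\sin\eta}{\sin3\eta}\,\sin3y\Big).$$

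Since $|\sin\eta/\sin3\eta|\le1$, this function is 1-Lipschitz with values in $[0,1]$. For standard normal $\epsilon$ we have $\mathbb E\sin(k(y+\epsilon))=e^{-k^2/2}\sin ky$. Hence, for every integer $n$,

$$\mathbb Eu_\eta(\epsilon)=u_\eta(0)=\tfrac12,\qquad\mathbb Eu_\eta(\eta+n\pi+\epsilon)=u_\eta(\eta+n\pi)=\tfrac12+(-1)^n\alpha\sin\eta.\tag{10}$$

**Planted arms.** We will draw independent, uniformly random lists of $W\le K/2$ distinct *planted* arms. Given all the other planted arms, each one is uniform on $K'=K-W+1\ge K/2+1$ arms. Consequently:

(∗) If a planted arm is drawn but has no effect on the observations, then any guess computed from the history equals it with probability at most $1/K'$. This also holds conditionally on the sequence $(P_s,U_s)$.

*Proof of Theorem 4.2(i).*

**Construction.** Let $W=\lfloor K/2\rfloor\ge K/3$ and $m_L=\lfloor4^LK\log K/36\rfloor$. In this proof, $L$ denotes the smallest integer $L\ge3$ with $(N-1)Lm_L\ge T$.

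Take $\mathcal X=\{0,\dots,N-1\}$ and the kernel $\mathbf 1[x=x']$. Use $J=LW=O(K\log(2T))$ feedbacks, indexed by $(\ell,i)\in[L]\times[W]$. For each $x\ge1$ and each $\ell$, draw a planted list $(A_{x,\ell,i})_{i\in[W]}$, and set

$$g_a^{(\ell,i)}(x)=2^{-\ell}\,\mathbf 1[a=A_{x,\ell,i}],\qquad\mathbf g_a(0)=0.$$

Each function has kernel norm at most $\sqrt N$. The arms in a list are distinct, so $\|\mathbf g_a(x)\|_2^2\le\sum_\ell4^{-\ell}\le1/3$.

Divide time into epochs $(x,\ell)$ of length $m_L$, in lexicographic order, and stop after $T$ rounds. In epoch $(x,\ell)$, the vector $P_t$ puts mass $z_\ell=2^{\ell-L-1}\le1/2$ on $x$ and the remaining mass on $0$. The utility is $U_t(\mathbf f)=u_{2^{-\ell}}(f^{(\ell,i_t)})$, where the $i_t$ are independent and uniform on $[W]$.

By (10), the instance is regular, and arm $A_{x,\ell,i_t}$ beats every other arm by $z_\ell\alpha\sin2^{-\ell}\ge2^{-L}/12$.

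**Information bound.** Fix a round $t$ in epoch $(x,\ell)$. Let $\mathbb P$ be the joint law of all planted arms and the history before $t$. Let $\mathbb P_i$ be the same law when $A_{x,\ell,i}$ is still drawn but $g_a^{(\ell,i)}(x)=0$ for every $a$.

The conditional feedback laws differ only in rounds $s$ that lie in an epoch $(x,\ell')$ with $\ell'\le\ell$ and have $a_s=A_{x,\ell,i}$. Write $\varphi_v$ for the density of $\mathcal N(v,I)$ and put $z=z_{\ell'}$. In such a round the two densities are $(1-z)\varphi_0+z\varphi_v$ and $(1-z)\varphi_0+z\varphi_{v'}$. Here $v'$ is $v$ with one coordinate of size $2^{-\ell}$ set to zero.

Bounding KL divergence by $\chi^2$ divergence and using $\int\varphi_v\varphi_{v'}/\varphi_0=e^{\langle v,v'\rangle}$, the divergence in this round is at most

$$\frac{z^2}{1-z}\int\frac{(\varphi_v-\varphi_{v'})^2}{\varphi_0}=\frac{z^2}{1-z}\big(e^{\|v\|^2}-e^{\|v'\|^2}\big)\le3z^24^{-\ell}.$$

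In each round, $a_s=A_{x,\ell,i}$ for at most one $i$. The chain rule and $K'\ge\sqrt K$ therefore give

$$\frac1W\sum_i\mathrm{KL}(\mathbb P\|\mathbb P_i)\le\frac{3m_L4^{-\ell}}W\sum_{\ell'\le\ell}z_{\ell'}^2\le\frac{m_L4^{-L}}W\le\frac{\log K}{12}\le\frac{\log K'}6.\tag{11}$$

**From information to regret.** Let $\hat a_i$ be the arm the agent would play in round $t$ if $i_t=i$. Put

$$p=\frac1W\sum_i\mathbb P(\hat a_i=A_{x,\ell,i}),\qquad p'=\frac1W\sum_i\mathbb P_i(\hat a_i=A_{x,\ell,i}).$$

Then $p$ is the probability of playing the optimal arm in round $t$, and $p'\le1/K'$ by (∗). By data processing, convexity and (11), the binary divergence satisfies $\mathrm{kl}(p,p')\le\frac16\log K'$.

On the other hand, $\mathrm{kl}(\frac34,\frac1{K'})>\frac16\log K'$. For $K'=2$ the left side exceeds $0.13$, and for $K'\ge3$ it is at least $\frac34\log K'-0.57$. Hence $p\le3/4$. Summing over rounds gives $\mathbb ER_T\ge T2^{-L}/48$.

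If $L=3$, the proof is complete. Otherwise let $Y=T/(KN\log K)$. The definition and minimality of $L$ give $Y\le L4^L\le CY$. Thus $L\ge c\log(2+Y)$ and $2^{-L}\ge c\sqrt{\log(2+Y)/Y}$, which is the claimed bound. □

The second construction packs almost $2^r$ separate bandit problems into $r$ feature dimensions. It relies on a standard fact: a bias in the parity of a set of bits is invisible to anyone who misses one of those bits.

*Proof of Theorem 4.2(ii).*

**Construction.** Let $r\ge2$ be the largest even integer with $2^r\le\min\{N,4K\}$, so that $r\le d$. Set

$$W=\min\Big\{\lfloor K/2\rfloor,\binom r{r/2}-1\Big\},\qquad G=\min\big\{\lfloor N/2^r\rfloor,\ J\lfloor d/r\rfloor\big\}.$$

Fix distinct subsets $S_0,S_1,\dots,S_W$ of $[r]$, each of size $r/2$.

The contexts are the pairs $(q,y)\in[G]\times\{0,1\}^r$, and we call $q$ the group. Any remaining contexts have zero features and are never used. Give each group $q$ a feedback index $j(q)$ and a block of $r$ coordinates of $\mathbb R^d$, so that groups sharing a feedback index have disjoint blocks. Let the feature $\phi^{j(q)}(q,y)$ equal $y/\sqrt r$ on that block and zero elsewhere, and let $\phi^j(q,y)=0$ for all other $j$. These features are nonnegative and have norm at most one.

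For each group, draw a planted list $(A_{q,i})_{i\in[W]}$. In group $q$, arm $A_{q,i}$ holds the set $S_i$, and all unplanted arms hold $S_0$. An arm $a$ holding $S$ has

$$g_a^{j(q)}(q,y)=\pi\,n_S(y),\qquad n_S(y)=\sum_{k\in S}y_k.$$

Each $g_a^j$ has squared kernel norm at most $\lfloor d/r\rfloor\pi^2r^2/2\le(3d)^2$.

Let $\varepsilon=\frac14\min\{1,\sqrt{GWK/T}\}$. In each round, draw a type $(q,i)\in[G]\times[W]$ independently and uniformly, and present

$$P_t(q,y)=2^{-r}\big(1+\varepsilon(-1)^{n_{S_i}(y)}\big),\qquad U_t(\mathbf f)=u_{\pi/2}\big(f^{j(q)}+\pi/2\big).$$

The instance is regular by (10).

**Feedback laws.** Consider a round of type $(q,i)$ and an arm holding $S$. If $S\ne S_i$, then $S_i$ contains a bit outside $S$, because the two sets have equal size. Summing over that bit shows that $n_S(y)$ is exactly $\mathrm{Binomial}(r/2,1/2)$. If $S=S_i$, the binomial probability of each value $n$ is multiplied by $1+\varepsilon(-1)^n$.

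By (10), arm $A_{q,i}$ thus has reward $\frac12+\alpha\varepsilon$, and every other arm has reward $\frac12$. The KL divergence from the binomial law to its tilted version is $-\frac12\log(1-\varepsilon^2)\le\varepsilon^2$. Adding noise cannot increase it.

**Information bound.** Fix $t$ and define $\mathbb P$ as in part (i). Let $\mathbb P_{q,i}$ be the law when $A_{q,i}$ holds $S_0$ in group $q$ instead of $S_i$. By the preceding calculation, the feedback law changes only when the type is $(q,i)$ and the agent plays $A_{q,i}$. By (∗), this has $\mathbb P_{q,i}$-probability at most $1/(GWK')$ in each round. Hence

$$\mathrm{KL}(\mathbb P_{q,i}\|\mathbb P)\le\frac{T\varepsilon^2}{GWK'}\le\frac18.$$

By Pinsker's inequality and (∗), if round $t$ has type $(q,i)$, the agent plays $A_{q,i}$ with probability at most $1/K'+1/4\le3/4$. Therefore

$$\mathbb ER_T\ge T\alpha\varepsilon/4\ge\tfrac1{80}\min\{T,\sqrt{GWKT}\}.$$

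**Counting.** From $\binom r{r/2}\ge2^r/\sqrt{2r}$ and $\lfloor K/2\rfloor\ge2^r/12$ we get $W\ge2^r/(12\sqrt r)$. From $2^r>\min\{N/4,K\}$ and $Jd\ge r\ge2$ we get

$$2^rG\ge\tfrac12\min\{N,\,2^rJd/r\}\ge\frac{\min\{N,KJd\}}{4r}.$$

So $GW\ge\min\{N,KJd\}/(48r^{3/2})$. Since $r\le\log_2(4K)$, the theorem follows. □

## 5 An Analytical Comparison

We report no simulations. Instead we analyze the UCB algorithm of Yang *et al.* [2020] on a small instance, which shows why predicting mean feedbacks is not enough.

Take $K=N=2$, $J=1$, $\sigma=1$, standard basis vectors as features, and $P_t=(\frac12,\frac12)$. Let $U_t(f)=u_{\pi/2}(f+\pi/2)$, $g_1=(\pi,-\pi)$ and $g_2=(0,2\pi)$. By (10), the instance is regular, and the two arms have rewards $\frac12-\alpha$ and $\frac12+\alpha$.

**Proposition 5.1.** *On this instance, for any fixed regularizer $\lambda>0$ and confidence level $\delta$, Algorithm 1 of [Yang et al., 2020] has $R_T\ge T/3$ with probability tending to one as $T\to\infty$.*

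*Proof.* Suppose an arm has been pulled $n$ times, with average feedback $\bar f$. Their Eqns. (6)–(8) give the prediction $n\bar f/(n+2\lambda)$ for both contexts, with width

$$\omega_n=\Big(\frac1{2\lambda}+\frac1{2\lambda+n}\Big)^{1/2}.$$

The average feedbacks of the two arms converge almost surely to $0$ and $\pi$ as $n\to\infty$. Their predicted rewards therefore converge to $\frac12+\alpha$ and $\frac12-\alpha$, which is the wrong order. So for any $\zeta>0$ there is an $n_0$, independent of $T$, such that with probability at least $1-\zeta$ the predicted rewards stay above $0.6$ and below $0.4$, respectively, for all $n\ge n_0$.

The bonus is $L_U\beta_T\omega_n$ with $\beta_T=\Theta(\sqrt{\log T})$. Subtracting the common term $L_U\beta_T\omega_\infty$ leaves a bonus of order $\beta_T/(n+1)$. For large $T$ this exceeds 1 whenever $n<n_0$. On the event above, the shifted index of arm 1 is then always above $0.6$, while that of arm 2 falls below $0.6$ after $O(\sqrt{\log T})$ pulls. Hence $R_T\ge2\alpha T-o(T)$. □

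Thus (1) does not hold for that algorithm in the stated generality. The step that fails is their Eqn. (22), which deduces an inequality between quadratic forms from an entrywise inequality between vectors.

The same reversal of limiting predictions occurs for the product utility $f^1f^2$. Let one arm have mean feedbacks $(1,0)$ and $(0,1)$ in the two contexts, and let the other have $(0.4,0.4)$ in both. The true rewards are $0$ and $0.16$, but the predictions converge to $0.25$ and $0.16$. By Theorem 4.1, both of our algorithms have regret $O(\sqrt{T\log T})$ on these two instances.

## 6 Related Work

The closest work is [Yang *et al.*, 2020], whose model and benchmark we adopt. Kirschner and Krause [2019] introduced bandits with context distributions and proved $\tilde O(D\sqrt T)$ regret for a scalar reward linear in $D$ features, with a kernel extension. Oliveira *et al.* [2019] study Bayesian optimization with uncertain inputs. Other forms of context uncertainty appear in [Yang and Ren, 2021; Guo *et al.*, 2024; Li and Stoltz, 2026]. For a *fixed* bounded utility, our finite-bundle problem is a linear bandit of dimension $KN$, so $\tilde O(\sqrt{KNT})$ already follows from the methods of [Auer, 2002; Chu *et al.*, 2011]. That reduction does not cover arbitrary changing utilities.

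Algorithm 1 combines several known ideas. The layers are due to Auer [2002] and the variable confidence levels to Li *et al.* [2019]. Clipping weighted observations follows Shao *et al.* [2018]. Reusing an observed outcome under another known reward function appears in [Sakulkar and Krishnamachari, 2016]. Linear estimators for mixtures with known, varying weights are classical [Maiboroda, 1996].

Algorithm 2 follows the estimation-to-decisions approach of Foster *et al.* [2021], which Balagopalan *et al.* [2026] recently applied to contextual partial monitoring. Our additions are the second-moment estimator (6) and the transfer of the Gaussian process bound of Kakade *et al.* [2005] to hidden contexts. Hu *et al.* [2025] also learn whole outcome distributions, but with known basis distributions and unknown weights, the reverse of our setting.

Our lower bounds use planted-arm arguments in the style of [Auer *et al.*, 2002; Agarwal *et al.*, 2012]. Geometrically growing contexts, which produce the $\sqrt{\log T}$ factor, come from Li *et al.* [2019]. To our knowledge, two elements are new: using changing utilities to force the $\sqrt{\log K}$ factor, and using hidden parities to force linear dependence on $K$.

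## 7 Conclusion

We determined the minimax regret of multi-feedback bandits with probabilistic contexts. When the feedbacks and kernels are unrestricted, the rate is exact up to a universal constant for $T\ge KN^2\log K$. For kernels of rank at most $d$, with $d\ge\log_2(4K)$ and $B\ge3d\sigma$, it is $\min\{T,\sqrt{KT\min\{N,KJd\}}\}$ up to logarithmic factors. The latter rate also holds against adaptive adversaries when $N\ge KJd$. It remains open to find the adaptive rate for smaller bundles, to treat smaller rank and norm budgets, and to attain the bundle-free bound in polynomial time.

## References

[Abe and Long, 1999] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

[Agarwal *et al.*, 2012] A. Agarwal, M. Dudík, S. Kale, J. Langford, and R. E. Schapire. Contextual bandit learning with predictable rewards. In *AISTATS*, 2012.

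[Auer, 2002] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3:397–422, 2002.

[Auer *et al.*, 2002] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[Balagopalan *et al.*, 2026] K. Balagopalan, H. Qin, K.-S. Jun, and C. Zhang. Efficient contextual partial monitoring with general function approximation. *arXiv:2610.19804*, 2026.

[Chu *et al.*, 2011] W. Chu, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandits with linear payoff functions. In *AISTATS*, 2011.

[Foster and Rakhlin, 2020] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

[Foster *et al.*, 2021] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. *arXiv:2112.13487*, 2021.

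[Guo *et al.*, 2024] Y. Guo, Z. Xu, and S. Murphy. Online learning in bandits with predicted context. In *AISTATS*, 2024.

[Hu *et al.*, 2025] H. Hu, R. Ai, S. Bates, and D. Simchi-Levi. Contextual online decision making with infinite-dimensional functional regression. *arXiv:2501.18359*, 2025.

[Kakade *et al.*, 2005] S. M. Kakade, M. W. Seeger, and D. P. Foster. Worst-case bounds for Gaussian process models. In *NeurIPS*, 2005.

[Kirschner and Krause, 2019] J. Kirschner and A. Krause. Stochastic bandits with context distributions. In *NeurIPS*, 2019.

[Li and Stoltz, 2026] Z. Li and G. Stoltz. A direct approach for handling contextual bandits with latent state dynamics. *arXiv:2604.08149*, 2026.

[Li *et al.*, 2019] Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In *COLT*, 2019.

[Maiboroda, 1996] R. E. Maiboroda. Estimates for distributions of components of mixtures with varying concentrations. *Ukrainian Mathematical Journal*, 48, 1996.

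[Oliveira *et al.*, 2019] R. Oliveira, L. Ott, and F. Ramos. Bayesian optimisation under uncertain inputs. In *AISTATS*, 2019.

[Sakulkar and Krishnamachari, 2016] P. Sakulkar and B. Krishnamachari. Stochastic contextual bandits with known reward functions. *arXiv:1605.00176*, 2016.

[Shao *et al.*, 2018] H. Shao, X. Yu, I. King, and M. R. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. In *NeurIPS*, 2018.

[Srinivas *et al.*, 2010] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

[Yang and Ren, 2021] J. Yang and S. Ren. Robust bandit learning with imperfect context. In *AAAI*, 2021.

[Yang *et al.*, 2020] L. Yang, J. Yang, and S. Ren. Multi-feedback bandit learning with probabilistic contexts. In *IJCAI*, pages 3087–3093, 2020.
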